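# An elementary proof of the trajectory theorem for nonlinear complementarity problems via normal maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Harker and Pınar (European Journal of Operational Research 116 (1999) 591–606) showed that their smoothed normal map equation defines a unique bounded trajectory whose limit points yield solutions of the nonlinear complementarity problem. The smoothing density is symmetric with finite first moment, and three cases are covered: uniform $P$-functions, functions that are both $P_0$ and $R_0$, and monotone functions with a strictly feasible point. The last two cases require positive smoothing weights and a density with infinite support. This paper derives the whole theorem from the intermediate value theorem and the Bolzano–Weierstrass theorem. No Jacobian, implicit function theorem, fixed point theorem or degree theory is involved. The function need only be continuous on the nonnegative orthant, and the tail condition originally imposed on the density in the monotone case is removed.

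*Keywords:* Nonlinear complementarity problem; Normal map; Smoothing trajectory; Intermediate value theorem

## 1. Introduction

Let $\mathbf f:\mathbb R^n_+\to\mathbb R^n$ be continuous. The nonlinear complementarity problem $NCP[\mathbf f]$ asks for a vector $\mathbf x$ with

$$\mathbf x\ge \mathbf 0,\qquad \mathbf f(\mathbf x)\ge \mathbf 0,\qquad \mathbf x^{\mathrm T}\mathbf f(\mathbf x)=0 .$$

Its solutions correspond one-to-one, through $\mathbf z=\mathbf x-\mathbf f(\mathbf x)$ and $\mathbf x=\mathbf z_+$, to those of the Normal Map Equation (NME)

$$\mathbf f(\mathbf z_+)+\mathbf z_-=\mathbf 0, \tag{1}$$

where $\mathbf z_+=\max\{\mathbf 0,\mathbf z\}$ and $\mathbf z_-=\min\{\mathbf 0,\mathbf z\}$ componentwise.

Chen, Harker and Pınar [1] used the plus-smooth functions of Chen and Mangasarian [2] to embed (1) in a family of equations with a parameter $u\in[0,1]$. Their main result ([1], Theorem 2) holds under any one of three sets of assumptions, recalled in Section 3.1. It states that the equation has exactly one solution for each $u\in(0,1]$, that these solutions are bounded, and that their limit points as $u\to0$ solve (1). The proof has two parts. Boundedness rests on a tail estimate for the smoothing function, an inequality of Kojima et al. [3], and a result of Chen and Harker [4] on uniform $P$-functions. Existence rests on two matrix lemmas, the nonsingularity of generalized Jacobians, and Clarke's implicit function theorem [5].

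Related trajectories have been constructed for continuous $P_0$-functions by Kojima, Megiddo and Noma [6], Gowda and Tawhid [7], and Zhao and Li [8]. The closest of these works is [7], which treats normal maps within a general theory of $P_0$-equations. These approaches avoid derivatives by using topological tools such as invariance of domain and degree theory.

This paper needs neither the differential nor the topological machinery. The idea is to replace the equation by a variational inequality on a box. The uniqueness argument works on every box, including boxes of lower dimension, and *uniqueness on all boxes implies existence*, one coordinate at a time, by the intermediate value theorem. A single sequence argument bounds the solutions of the equation in all three cases. One more use of the intermediate value theorem shows that the solution in a large box never reaches the boundary, and so solves the equation.

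The individual devices have precedents. The choice of index in the uniqueness proof is the standard one for $P$-functions (see Moré [9] and [1], Propositions 4 and 5). Induction over slices with unique solutions is used for contraction maps by Fearnley et al. [10]. Comparing an unbounded sequence with a copy whose unbounded coordinates are set to zero is a device found in Facchinei and Kanzow [11], and the comparison with a strictly feasible point appears in [3]. The contribution here is to combine them into a short proof that quotes no result from these works.

Section 2 records four properties of the smoothing function. Section 3 proves the theorem, and Section 4 summarizes the argument.

Vectors are written in boldface, and inequalities between vectors are componentwise. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. The median of three numbers is denoted by $\operatorname{mid}$.

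## 2. Smoothing the plus function

Let $d$ be a probability density on $\mathbb R$. The following conditions are labelled as in [1]:

- (C1) $d$ is symmetric;
- (C2) $\int |s|\,d(s)\,\mathrm ds<\infty$;
- (C5) $d$ has infinite support, that is, $d>0$ on $\mathbb R$.

Conditions (C1) and (C2) are in force throughout, and (C5) is assumed only where stated. The remaining conditions of [1] are not needed. They are piecewise continuity of $d$, the tail condition (C3) that $\lim_{s\to\infty}s^3d(s)<\infty$, and the finite support condition (C4).

For $z\in\mathbb R$ and $u\ge0$, the plus-smooth function is

$$p(z,u)=\int_{-\infty}^{\infty}(z-us)_+\,d(s)\,\mathrm ds. \tag{2}$$

For $u>0$, an exchange of the order of integration shows that this equals the double integral $\int_{-\infty}^z\int_{-\infty}^t u^{-1}d(x/u)\,\mathrm dx\,\mathrm dt$ used in [1,2].

**Proposition 1.** *The function $p$ has the following properties.*

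1. *It is nonnegative and continuous on $\mathbb R\times[0,\infty)$, with $p(z,0)=z_+$ and $p(z,u)-p(-z,u)=z$.*
2. *If $z>z'$, then $p(z,u)\ge p(z',u)$, with equality only if both sides are zero.*
3. *$p(z,u)\to0$ as $z\to-\infty$, uniformly for bounded $u$.*
4. *If (C5) holds and $u>0$, then $p(z,u)>0$ for all $z$.*

**Proof.** The integrand in (2) is nonnegative, and $p$ is Lipschitz continuous by (C2). By symmetry, $p(-z,u)=\int(us-z)_+d(s)\,\mathrm ds$, so $p(z,u)-p(-z,u)=\int(z-us)d(s)\,\mathrm ds=z$. This gives Result (1). Result (2) holds because $(z-us)_+\ge(z'-us)_+$, with strict inequality wherever the left side is positive. For $u\le c$ we have $p(z,u)\le\int(z+c|s|)_+d(s)\,\mathrm ds$, and dominated convergence gives Result (3). In Result (4), the integrand of (2) is positive on a half-line. □

## 3. The trajectory of the smoothed normal map

### 3.1. The smoothed equation and the assumptions

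Fix vectors $\mathbf a\ge\mathbf 0$ and $\mathbf b>\mathbf 0$. With each $(\mathbf z,u)\in\mathbb R^n\times[0,1]$ associate the vectors $\mathbf x,\mathbf y\ge\mathbf 0$ given by

$$x_i=p(z_i,ua_i),\qquad y_i=p(-z_i,ua_i).$$

Then $\mathbf z=\mathbf x-\mathbf y$ by Proposition 1. Primes and superscripts on $\mathbf z$ carry over to $\mathbf x$ and $\mathbf y$. The Smooth Normal Map Equation (SNME) of [1] is

$$\mathbf h(\mathbf z,u):=(1-u)\mathbf f(\mathbf x)+u\mathbf b-\mathbf y=\mathbf 0. \tag{3}$$

The mapping $\mathbf h$ is continuous on $\mathbb R^n\times[0,1]$, and at $u=0$ Eq. (3) is the NME. Let

$$S=\{(\mathbf z,u)\in\mathbb R^n\times(0,1]:\ \mathbf h(\mathbf z,u)=\mathbf 0\}.$$

The trajectory $T$ is the connected component of $S$ that contains the solution at $u=1$.

Four classes of functions are involved. In the first three definitions, the inequality is required for all $\mathbf x\ne\mathbf x'$ in $\mathbb R^n_+$. The function $\mathbf f$ is

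1. a *$P_0$-function* if $(x_i-x_i')(f_i(\mathbf x)-f_i(\mathbf x'))\ge0$ for some $i$ with $x_i\ne x_i'$;
2. *monotone* if $(\mathbf x-\mathbf x')^{\mathrm T}(\mathbf f(\mathbf x)-\mathbf f(\mathbf x'))\ge0$;
3. a *uniform $P$-function* if $\max_i\,(x_i-x_i')(f_i(\mathbf x)-f_i(\mathbf x'))\ge\gamma\|\mathbf x-\mathbf x'\|^2$ for a fixed $\gamma>0$;
4. an *$R_0$-function* if every sequence $\{\mathbf x^k\}$ in $\mathbb R^n_+$ with $\|\mathbf x^k\|\to\infty$ and $\liminf_k\min_i f_i(\mathbf x^k)/\|\mathbf x^k\|\ge0$ has an index $j$ such that $x_j^k\to\infty$ and $f_j(\mathbf x^k)\to\infty$.

The three alternative assumptions are:

- (A1) $\mathbf a>\mathbf 0$, (C5) holds, and $\mathbf f$ is a $P_0$- and $R_0$-function;
- (A2) $\mathbf a>\mathbf 0$, (C5) holds, $\mathbf f$ is monotone, and $\mathbf f(\tilde{\mathbf x})>\mathbf 0$ for some $\tilde{\mathbf x}>\mathbf 0$;
- (A3) $\mathbf a\ge\mathbf 0$ and $\mathbf f$ is a uniform $P$-function.

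In [1], (A2) also includes (C3), and (A3) also includes either (C4) or (C5). Every case treated there is therefore covered here. Under each assumption $\mathbf f$ is a $P_0$-function, directly from the definitions.

### 3.2. Solution paths in a box

A *box* is a set $B=\prod_i[l_i,r_i]$ with finite endpoints $l_i\le r_i$. Sides of length zero are allowed. A point $\mathbf z\in B$ solves the variational inequality $VI(B,u)$ if, for every $i$,

$$h_i(\mathbf z,u)\le0\ \text{ when } z_i>l_i,\qquad h_i(\mathbf z,u)\ge0\ \text{ when } z_i<r_i. \tag{4}$$

An equivalent condition is

$$z_i=\operatorname{mid}\{l_i,\ r_i,\ z_i-h_i(\mathbf z,u)\}\quad\text{for every } i. \tag{5}$$

A solution of the SNME that lies in $B$ solves $VI(B,u)$. Conversely, a solution of $VI(B,u)$ in the interior of $B$ solves the SNME.

**Proposition 2.** *Under any of (A1)–(A3), $VI(B,u)$ has at most one solution for every box $B$ and every $u\in(0,1]$. Under (A3), this also holds for $u=0$.*

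**Proof.** Suppose that $\mathbf z\ne\mathbf z'$ are solutions. Whenever $z_i>z_i'$, condition (4) gives $h_i(\mathbf z,u)\le0\le h_i(\mathbf z',u)$, and Result (2) of Proposition 1 gives $y_i\le y_i'$. Hence

$$(1-u)f_i(\mathbf x)+ub_i\ \le\ y_i\ \le\ y_i'\ \le\ (1-u)f_i(\mathbf x')+ub_i. \tag{6}$$

After interchanging the two solutions if necessary, some index has $z_i>z_i'$. If $\mathbf x=\mathbf x'$, then (6) yields $y_i=y_i'$ and so $z_i=z_i'$, which is absurd. Thus $\mathbf x\ne\mathbf x'$.

By the $P_0$-property, after another interchange if necessary, there is an index $i$ with

$$x_i>x_i'\quad\text{and}\quad f_i(\mathbf x)\ge f_i(\mathbf x').$$

Under (A3), choose it so that the second inequality is also strict. Since $x_i>x_i'$ implies $z_i>z_i'$, the chain (6) applies, and its four terms must be equal. In particular $y_i=y_i'$, so $y_i=0$ by Result (2) of Proposition 1. Under (A1) or (A2), this contradicts Result (4). Under (A3), equality of the outer terms forces $u=1$, and then $b_i=y_i=0$, contrary to $\mathbf b>\mathbf 0$. □

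Existence on a box would follow from the theorem of Hartman and Stampacchia [12], which depends on Brouwer's fixed point theorem. Uniqueness makes a one-variable argument sufficient.

**Proposition 3.** *Under any of (A1)–(A3), $VI(B,u)$ has exactly one solution for every box $B$ and every $u\in(0,1]$. The solution depends continuously on $u$ and on the endpoints of $B$.*

**Proof.** We first show that solutions are continuous wherever they exist. Let $\mathbf z^k$ solve $VI(B^k,u^k)$, where $u^k\to u\in(0,1]$ and the endpoints of $B^k$ converge to those of $B$. The sequence $\{\mathbf z^k\}$ is bounded, and by (5) each of its limit points solves $VI(B,u)$. By Proposition 2, the sequence converges to the only solution of $VI(B,u)$.

For existence, use induction on the number of indices with $l_i<r_i$. If there are none, $B$ is a single point and (4) is vacuous. Otherwise, fix $j$ with $l_j<r_j$. By the induction hypothesis, the problem on each slice $\{\mathbf z\in B:z_j=t\}$, $t\in[l_j,r_j]$, has a solution $\mathbf v(t)$. This point satisfies (4) for all $i\ne j$, and it is continuous in $t$ by the first paragraph. Put

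$$\varphi(t)=h_j(\mathbf v(t),u).$$

If $\varphi(l_j)\ge0$, take $t=l_j$. Failing that, if $\varphi(r_j)\le0$, take $t=r_j$. In the remaining case, the intermediate value theorem gives a $t$ with $\varphi(t)=0$. In each case $\mathbf v(t)$ also satisfies (4) for $i=j$. □

### 3.3. Boundedness of the solution set

**Proposition 4.** *Under any of (A1)–(A3), the set $S$ is bounded.*

**Proof.** Suppose that $(\mathbf z^k,u^k)\in S$ and $\|\mathbf z^k\|\to\infty$. Then

$$\mathbf y^k=(1-u^k)\mathbf f(\mathbf x^k)+u^k\mathbf b. \tag{7}$$

Pass to a subsequence along which $u^k\to\bar u\in[0,1]$ and each $z_i^k$ has a limit in $[-\infty,\infty]$. Let $I$ and $J$ be the sets of indices for which this limit is $+\infty$ and $-\infty$, respectively. By Results (1) and (3) of Proposition 1:

- for $i\in I$, $x_i^k\to\infty$ and $y_i^k\to0$;
- for $i\in J$, $x_i^k\to0$ and $y_i^k\to\infty$;
- for all other $i$, both $x_i^k$ and $y_i^k$ are bounded.

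The set $I$ is nonempty. Otherwise $\mathbf x^k$ would be bounded, hence so would $\mathbf y^k$ by (7), and hence so would $\mathbf z^k=\mathbf x^k-\mathbf y^k$.

Let $\hat{\mathbf x}^k$ be $\mathbf x^k$ with its components in $I$ replaced by zero. Then $\hat{\mathbf x}^k$ and $\mathbf f(\hat{\mathbf x}^k)$ are bounded, while $\|\mathbf x^k-\hat{\mathbf x}^k\|\to\infty$. Along a further subsequence, the $P_0$-property gives a fixed $i\in I$ with $f_i(\mathbf x^k)\ge f_i(\hat{\mathbf x}^k)$, so $f_i(\mathbf x^k)$ is bounded below. If $\bar u=1$, then (7) gives $\liminf y_i^k\ge b_i>0$, whereas $y_i^k\to0$. Therefore $\bar u<1$, and solving (7) for $\mathbf f(\mathbf x^k)$ shows that

$$f_i(\mathbf x^k)\to-\frac{\bar u\,b_i}{1-\bar u}\le0\quad(i\in I),\qquad f_i(\mathbf x^k)\to\infty\quad(i\in J), \tag{8}$$

with all other components bounded. Each assumption now gives a contradiction.

*Under (A1).* Since $\mathbf f(\mathbf x^k)$ is bounded below, the $R_0$-property provides an index $j$ with $x_j^k\to\infty$ and $f_j(\mathbf x^k)\to\infty$. This index belongs to both $I$ and $J$, which is impossible.

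*Under (A2).* Monotonicity gives

$$\sum_i(x_i^k-\tilde x_i)\bigl(f_i(\mathbf x^k)-f_i(\tilde{\mathbf x})\bigr)\ge0.$$

By (8), the terms with $i\in I$ tend to $-\infty$ because $f_i(\tilde{\mathbf x})>0$, and those with $i\in J$ tend to $-\infty$ because $\tilde x_i>0$. The other terms are bounded, so the sum tends to $-\infty$.

*Under (A3).* The vectors $\mathbf x^k$ and $\hat{\mathbf x}^k$ differ only in $I$, where $f_i(\mathbf x^k)-f_i(\hat{\mathbf x}^k)$ is bounded by (8). The uniform $P$-property thus gives $\gamma\|\mathbf x^k-\hat{\mathbf x}^k\|^2\le C\|\mathbf x^k-\hat{\mathbf x}^k\|$ for a constant $C$. This is incompatible with $\|\mathbf x^k-\hat{\mathbf x}^k\|\to\infty$. □

The $P_0$-property cannot be omitted from the step that excludes $\bar u=1$. Proposition 3 of [1] asserts that $S$ is bounded for every $R_0$-function and every $\mathbf a\ge\mathbf 0$. However, for $n=1$ the function $f(x)=-x$ is vacuously $R_0$, and with $a=0$ and $b=1$ the point $z=u/(1-u)$ solves the SNME for every $u\in(0,1)$. The statement of the main theorem of [1] is unaffected, since (A1) includes the $P_0$-property.

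### 3.4. The monotone trajectory

**Theorem 1** (cf. [1], Theorem 2). *Let $\mathbf f$ be continuous on $\mathbb R^n_+$, let $d$ satisfy (C1) and (C2), and let $\mathbf b>\mathbf 0$. Under any of (A1)–(A3), the following hold.*

1. *The SNME has exactly one solution $\mathbf z(u)$ for each $u\in(0,1]$, and $\mathbf z(u)$ is continuous in $u$. Thus $T=S=\{(\mathbf z(u),u):0<u\le1\}$, and the trajectory is monotone in $u$.*
2. *$T$ is bounded, so $\mathbf z(u)$ has a limit point as $u\to0$.*
3. *Every such limit point $\mathbf z^*$ solves the NME, and $\mathbf z^*_+$ solves $NCP[\mathbf f]$. Under (A3), both problems have a unique solution, and $\mathbf z(u)\to\mathbf z^*$ as $u\to0$.*

**Proof.** At $u=1$ the equations separate: $h_i(\mathbf z,1)=b_i-p(-z_i,a_i)$. By Proposition 1, this tends to $b_i>0$ as $z_i\to\infty$ and to $-\infty$ as $z_i\to-\infty$. Hence the SNME has a solution at $u=1$.

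By Proposition 4, there is an $M$ with $\|\mathbf z\|_\infty\le M$ for all $(\mathbf z,u)\in S$. Let $B=[-M-1,M+1]^n$, and let $\mathbf w(u)$ be the solution of $VI(B,u)$, which is unique and continuous on $(0,1]$ by Proposition 3. Any solution of the SNME at $u\in(0,1]$ lies in $B$ and solves $VI(B,u)$, so it equals $\mathbf w(u)$. In particular, $\|\mathbf w(1)\|_\infty\le M$.

Conversely, if $\|\mathbf w(u)\|_\infty<M+1$, then $\mathbf w(u)$ is interior to $B$. It then solves the SNME, and so $\|\mathbf w(u)\|_\infty\le M$. The continuous function $u\mapsto\|\mathbf w(u)\|_\infty$ therefore takes no value in $(M,M+1)$. By the intermediate value theorem, it is at most $M$ on all of $(0,1]$. Thus $\mathbf z(u)=\mathbf w(u)$ is the unique solution of the SNME for every $u\in(0,1]$. The set $S$ is its graph, which is connected and bounded. This proves the first two statements.

Continuity of $\mathbf h$ gives $\mathbf h(\mathbf z^*,0)=\mathbf 0$ for every limit point $\mathbf z^*$. Hence $\mathbf z^*$ solves (1), and $\mathbf z^*_+$ solves $NCP[\mathbf f]$. Under (A3), any two solutions of (1) solve $VI(B',0)$ for a box $B'$ containing both, so they coincide by Proposition 2. The NME, and with it $NCP[\mathbf f]$, then has exactly one solution. The bounded path $\mathbf z(u)$ has only one limit point as $u\to0$, and so it converges. □

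## 4. Summary

The trajectory theorem of [1] follows from uniqueness on boxes and one a priori bound. Uniqueness gives existence and continuity on each box, and the bound keeps the solution in a large box away from its boundary. The proof covers all three cases (A1)–(A3) for continuous $\mathbf f$, including zero smoothing weights and finite support under (A3). It does not use the tail condition (C3).
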